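# Inspection Game on Pipeline Networks with Equal Circular Zones: A Fourth-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum inspection game of Bahamondes and Dahan, in which a defender places imperfect detectors to minimize the expected number of undetected attacks. Their approximation factor is exponential in the overlap $d$, the largest number of locations that monitor one component. We determine the correct exponent for the geometry of their case study. We assume that detectors monitor disks of a common radius, that each pipeline consists of a bounded number of straight pieces, that pieces meet only at endpoints, and that detection probabilities are at most a constant below one. A deterministic polynomial-time algorithm then computes an equilibrium up to a factor $\exp(O(d^{1/4}\log(d+2)))$, with a pure inspection strategy. For every $\varepsilon>0$, a factor $\exp(d^{1/4-\varepsilon})$ is NP-hard, even for disjoint parallel pipelines. The lower bound rests on a result in geometric discrepancy: given $N$ points and a list of half-planes, it is NP-hard to distinguish discrepancy zero from discrepancy above $N^{1/4-\varepsilon}$.

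## 1. Introduction

### 1.1. Motivation

Operators of gas and water networks rely on detectors that sometimes fail. They compensate by watching a pipeline from several locations, so that the probability of missing an attack is a product of many terms. A well-protected network therefore has a very small expected number of undetected attacks. Additive guarantees, and guarantees on the number of *detected* attacks, say little about such a network.

Bahamondes and Dahan [3] formulated this problem as a game and gave a multiplicative guarantee on undetected attacks. Their factor is $(1-p_{\max})^{-d}$, where $p_{\max}$ is the largest detection probability and $d$ is the overlap. This bound does not use the geometry of their instances, in which each detector monitors the pipelines that meet a disk of radius 50 km. Planar covering problems often admit approximation schemes, so one might expect geometry to remove the dependence on $d$ altogether.

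This leads to the question we address: *How closely can an efficient algorithm approach the optimal number of undetected attacks when pipelines are monitored from overlapping circular zones?*

### 1.2. Contributions

Our results concern equal disks and pipelines made of boundedly many noncrossing segments (Definition 1). When detection probabilities are bounded by a constant $\bar p\in[3/4,1)$, the best polynomial-time factor is $\exp(d^{1/4\pm o(1)})$, unless P = NP.

For the upper bound, we solve one compact linear program (Proposition 1) and round it within the detector budget (Theorem 1). The rounding error does not depend on the size of the network. We obtain a pure inspection strategy and an attack strategy that certifies its quality (Theorem 2). The guarantee also holds with $d$ replaced by a logarithmic measure of the optimal protection level, which can be much smaller.

For the lower bound, we encode discrepancy minimization in the game (Proposition 2). We then show that half-plane discrepancy is NP-hard to approximate over almost its entire range (Theorem 3). The main step is a grid on which every coloring of small discrepancy is strongly biased in almost every column. This yields the matching hardness for the game (Theorem 4). In particular, no constant factor is attainable in the plane unless P = NP.

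Combined with known discrepancy results, the same two propositions give the threshold $\exp(\Theta(\sqrt m))$ for arbitrary monitoring sets on $m$ components, under the same bound on detection probabilities and with a randomized algorithm (Proposition 3).

## 2. Literature Review

Dahan et al. [12] approximated inspection games with perfect detection through set covers and packings. Bahamondes and Dahan [3] treated location-specific probabilities through the curvature of a supermodular function. Sviridenko et al. [27] give the optimal dependence on curvature, which here is still exponential in $d$. Maximizing detected attacks is a concave coverage problem [5]. Geometric maximum coverage is studied in [7, 9] and has an approximation scheme for disks [9]. These results do not bound the ratio of undetected attacks.

The worst-case discrepancy of $N$ points with respect to half-planes is $\Theta(N^{1/4})$ [2, 22]. Matoušek et al. [23] derived upper bounds from the reweighting method of Chazelle and Welzl [11], and size-sensitive versions appear in [14, 17]. Our rounding combines this method with pipage steps [1], concave pessimistic estimators [18], binary rounding [20], and the repair step of quasi-uniform sampling [4, 28]. The combination handles unequal weights and a strict budget without a logarithm of the network size.

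The closest hardness result is due to Charikar et al. [10]. They proved tight bounds for general set systems and for abstract systems with a polynomial shatter function. We know of no earlier bound of this strength for half-planes. Our construction borrows the idea of configurations invisible to prescribed line sums from discrete tomography [15]. Its analysis is in the tradition of Beck's Fourier method [6].

**Outline.** Sections 3 and 4 present the model and the geometric tools. Section 5 gives the algorithm, Section 6 the lower bounds, and Section 7 concludes. All proofs follow the references.

## 3. Model Description

There are $n$ locations $\mathcal V$ and $m$ components $\mathcal E$. Let $N(e)$ be the set of locations that monitor $e$, and let $d=\max_e|N(e)|$. Location $v$ has detection probability $p_v\in(0,1)$. The defender chooses a set in $\mathcal D=\{S\subseteq\mathcal V:|S|\le r_D\}$. An attack on $e$ then goes undetected with probability
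$$u(S,e)=\prod_{v\in S\cap N(e)}(1-p_v).$$

The attacker targets at most $r_A$ components, where $1\le r_A\le m$. As in [3], its mixed strategies are represented by their marginals, which form the polytope $\Theta_A=\{\rho\in[0,1]^{\mathcal E}:\sum_e\rho_e\le r_A\}$. For a distribution $\sigma$ on $\mathcal D$, the payoff and the value are
$$U(\sigma,\rho)=\mathbb E_{S\sim\sigma}\sum_e\rho_e\,u(S,e),\qquad U^*=\min_\sigma\max_{\rho\in\Theta_A}U(\sigma,\rho).$$
All data are rational.

**Definition 1.** An instance is *circular of order $\beta$* if:

- each location is a point of the plane;
- each component is a union of at most $\beta$ closed segments, possibly single points;
- two distinct segments of the network are disjoint or meet only in a common endpoint;
- $v$ monitors $e$ exactly when $e$ meets the closed disk centered at $v$, and all these disks have the same radius.

Pipelines may cross, provided that they are subdivided at the crossings. The case study in [3] has this form when pipelines are stored as polygonal lines.

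Set
$$q=\min\{1/2,\,1-p_{\max}\},\qquad \ell=\log_{1/q}(r_A/U^*).$$
We call $\ell$ the *protection level*. Since $q^d\le u(S,e)\le1$, we have $0\le\ell\le d$.

## 4. Preliminaries

We say that a location monitors a segment if its disk meets that segment. The algorithm uses geometry only through two known counting bounds.

**Lemma 1.** *In a circular instance, the following hold with absolute constants.*

*(a) On any set of $w$ locations, the segments induce $O(wj^2)$ distinct nonempty sets of monitoring locations of size at most $j$.*

*(b) On any set of $r\ge1$ segments, the locations induce $O(r(j+1))$ distinct sets of monitored segments of size at most $j$.*

We also need the following case of the shallow packing lemma. It is published for the uniform measure, and rational weights follow by duplicating elements.

**Lemma 2 ([13, 24]).** *Suppose that a set system induces at most $C_0r(j+1)$ sets of size at most $j$ on any $r\ge1$ elements. Fix a rational probability measure and $\delta\in(0,1]$. A subfamily whose members have measure at most $\mu$, and whose pairwise symmetric differences have measure above $\delta$, has $O_{C_0}(\delta^{-1}(1+\mu/\delta))$ members.*

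The two lemmas imply that some pair of locations is nearly interchangeable.

**Lemma 3.** *In a circular instance, take $t\ge2$ locations and a weighted collection of segments, each monitored by at most $s\ge1$ of these locations. For some two of the locations, the segments monitored by exactly one of them carry an $O(\sqrt s/t)$ fraction of the weight.*

## 5. Approximate Solution Method

### 5.1. A Compact Relaxation

Choose rationals $a_v$ with $0\le a_v+\log_2(1-p_v)\le1/n$, and let $\Lambda_e(x)=\sum_{v\in N(e)}a_vx_v$. Each $a_v$ is at most $\kappa=\lceil\log_2(1/q)\rceil+1$. Let $\varphi$ be the convex piecewise linear function that agrees with $2^{-t}$ at the integers. Only $n\kappa$ of its pieces matter, so the following is a linear program of polynomial size:
$$
\begin{aligned}
\Phi=\min\quad& r_A\gamma+\textstyle\sum_e\lambda_e\\
\text{subject to}\quad&\gamma+\lambda_e\ge z_e,\quad z_e\ge\varphi(\Lambda_e(x))\qquad\forall e\in\mathcal E,\\
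&\textstyle\sum_vx_v\le r_D,\quad x\in[0,1]^{\mathcal V},\quad\gamma\ge0,\quad\lambda\ge0.
\end{aligned}\tag{LP}
$$

**Proposition 1.** *For any instance, let $x^*$ be optimal for (LP), and let $\widehat\rho$ be optimal multipliers of the constraints $\gamma+\lambda_e\ge z_e$. Then $\widehat\rho\in\Theta_A$ and*
$$\max_{\rho\in\Theta_A}\sum_e\rho_e2^{-\Lambda_e(x^*)}\le\Phi\le2\min_\sigma U(\sigma,\widehat\rho).$$

Thus an additive rounding error in $\Lambda_e$ becomes a multiplicative error in the game.

### 5.2. Rounding with Multiplicative Weights

We repeatedly move fractional mass between two nearly interchangeable locations. Interchangeability is measured by weights that grow wherever coverage has been lost. The few sets whose weights become too large are repaired at the end.

**Theorem 1.** *Fix $\beta$. Given a circular instance of order $\beta$, rational vectors $x\in[0,1]^{\mathcal V}$ and $b\in(0,1]^{\mathcal V}$, and an integer $h\ge2$, one can find in deterministic polynomial time a set $S$ with $|S|\le\sum_vx_v$ and*
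$$\sum_{v\in S\cap N(e)}b_v\ge\min\Big\{h,\sum_{v\in N(e)}b_vx_v\Big\}-O_\beta(h^{1/4}\ln h)\qquad\forall e\in\mathcal E.$$

**Algorithm 1.**

1. Solve (LP) to obtain $x^*$, $\widehat\rho$ and $\Phi$.
2. Let $h\ge2$ be the least integer with $r_A2^{-\kappa h}\le\Phi$.
3. Apply Theorem 1 to $x^*$, with $b=a/\kappa$, to obtain $\widehat S$. Return $(\widehat S,\widehat\rho)$.

**Theorem 2.** *For each $\beta$ there is a constant $C$ with the following property. On circular instances of order $\beta$, Algorithm 1 runs in deterministic polynomial time and returns $\widehat S\in\mathcal D$ and $\widehat\rho\in\Theta_A$ with*
$$\max_{\rho\in\Theta_A}U(\widehat S,\rho)\le\alpha\min_\sigma U(\sigma,\widehat\rho),\qquad\alpha=q^{-C(\ell+2)^{1/4}\ln(\ell+2)}.$$

In particular, $\widehat S$ guarantees at most $\alpha U^*$ undetected attacks, and $\widehat\rho$ guarantees at least $U^*/\alpha$. For $p_{\max}\ge1/2$, the exponent $d$ of [3] is replaced by $O_\beta(d^{1/4}\log(d+2))$. We have not optimized $C$, so the improvement is asymptotic.

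## 6. Limits of Approximation

A *coloring* of a finite set $P$ is a map $\chi:P\to\{-1,1\}$, and $\chi(R)$ is its sum on $R$. Let $|P|$ be even, and let $\mathcal R$ be a family of subsets of $P$ that contains $\emptyset$ and $P$.

We define a game $\Gamma(\mathcal R)$ with three copies of $P$ as locations. The *middle* copy has detection probability $3/4$, and the *upper* and *lower* copies have probability $1/2$. Each $R\in\mathcal R$ gives two components:

- $e_R^+$ is monitored by the middle copy of $R$ and the upper copy of $P\setminus R$;
- $e_R^-$ is monitored by the middle copy of $P\setminus R$ and the lower copy of $R$.

The budgets are $r_D=5|P|/2$ and $r_A=1$. Note that $d=|P|$ and $m=2|\mathcal R|$.

**Proposition 2.** *If some coloring sums to zero on every $R\in\mathcal R$, then $U^*\le2^{-d}$. If every coloring has $\max\{|\chi(R)|,|\chi(P\setminus R)|\}>g$ for some $R\in\mathcal R$, then $U^*\ge2^{-d+g/5}/m$.*

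To use this in the plane, we need hard discrepancy instances that are geometric.

**Theorem 3.** *Fix $\varepsilon>0$. Given a finite set $P\subset\mathbb Z^2$ and a list of half-planes, it is NP-hard to distinguish the following cases.*

*(i) Some coloring sums to zero on $P$ and on every listed half-plane.*

*(ii) Every coloring has absolute sum above $|P|^{1/4-\varepsilon}$ on some listed half-plane.*

An individual point cannot encode a variable, because its color is lost within the permitted error. The proof instead forces long columns of points to act as single variables. The resulting games can be drawn with disks and parallel pipelines.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate $U^*$ within a factor $\exp(d^{1/4-\varepsilon})$. This holds for circular instances whose components are pairwise disjoint vertical segments, with $r_A=1$ and $p_v\in\{1/2,3/4\}$.*

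The worst-case payoff of an explicitly listed mixed strategy is computable in polynomial time. Hence the same barrier applies to finding such a strategy. Theorems 2 and 4 together identify the exponent $1/4$.

The connection with discrepancy also settles the dependence on $m$ when no geometry is assumed.

**Proposition 3.** *For arbitrary monitoring sets, the guarantee of Theorem 2 is attainable in randomized polynomial time with $\alpha=q^{-O(\sqrt m)}$. For some $c>0$, approximating $U^*$ within $\exp(c\sqrt m)$ is NP-hard, even with $r_A=1$ and $p_v\in\{1/2,3/4\}$.*

## 7. Conclusion

For circular instances of bounded order, with detection probabilities bounded by a constant $\bar p\in[3/4,1)$, the logarithm of the best polynomial-time approximation factor is $d^{1/4\pm o(1)}$, unless P = NP. One fixed placement attains this order.

Three questions remain. The first is the correct exponent for arbitrary radii or for pipelines with arbitrarily many bends. The second is whether Theorem 4 holds when all components are points. The third is how Algorithm 1 performs on real networks, which we have not tested.

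## Proofs of Statements

### Proof of Lemma 1

Enlarge the radius slightly, so that the incidences are unchanged and strict. Shrink each segment slightly toward its midpoint, and perturb to general position. The segments are now pairwise disjoint.

Their neighborhoods of the common radius are pseudo-disks: any two boundaries cross at most twice [19]. A location monitors a segment exactly when it lies in that segment's neighborhood. Pseudo-disks cut out $O(wj^2)$ nonempty subsets of size at most $j$ from $w$ points [8], which gives (a). An arrangement of $r$ pseudo-disks has $O(r(j+1))$ faces of depth at most $j$ [25], which gives (b). ∎

### Proof of Lemma 3

Normalize the total weight to one. Summed over the $t$ locations, the monitored weight is at most $s$. So at least $t/2$ locations monitor weight at most $\mu=2s/t$.

Let $\delta=C\sqrt s/t$. The claim is trivial if $\delta\ge1$. Otherwise, suppose that all pairwise symmetric differences exceed $\delta$. Lemmas 1(b) and 2 give
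$$t/2\le O\big(t/(C\sqrt s)+t/C^2\big),$$
which is false for a large absolute constant $C$. ∎

### Proof of Proposition 1

We have $2^{-t}\le\varphi(t)\le2^{1-t}$. Identifying a set with its indicator vector, the choice of $a$ gives
$$2^{-\Lambda_e(S)}\le u(S,e)\le2\cdot2^{-\Lambda_e(S)}.\tag{1}$$

For $\rho\in\Theta_A$, an optimal solution satisfies $\sum_e\rho_e\varphi(\Lambda_e(x^*))\le\sum_e\rho_e(\gamma+\lambda_e)\le\Phi$. This proves the first inequality.

Now dualize the constraints $\gamma+\lambda_e\ge z_e$. The Lagrangian is bounded below over $\gamma,\lambda\ge0$ only if $\widehat\rho\in\Theta_A$. Strong duality gives $\Phi=\min_x\sum_e\widehat\rho_e\varphi(\Lambda_e(x))$ over feasible $x$. Taking $x=S\in\mathcal D$ and using (1) yields $\Phi\le2U(S,\widehat\rho)$. ∎

### Lemmas for Theorem 1

In this part, constants depend only on $\beta$. We write $c(T)=\sum_{v\in T}c_v$.

**Lemma 4.** *There are constants $C$ and $s_0$ with the following property. Given $W\subseteq\mathcal V$, rational weights $c_v\in(0,1]$ and an integer $s\ge s_0$, one can find in polynomial time $W'\subseteq W$ with $|W'|\le(1/2+1/s)|W|$ such that every component $e$ satisfies*
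$$|N(e)\cap W'|\ge s/8\qquad\text{or}\qquad c(N(e)\cap W')\ge\tfrac12c(N(e)\cap W)-Cs^{1/4}\ln s.$$

*Proof.* Let $w=|W|\ge1$. The *trace* of a segment is the set of locations in $W$ that monitor it. Let $\mathcal T$ be the family of distinct traces of size above $s$.

Consider a component whose segments have traces $T_1,T_2,\dots$, all of size at most $s$. Its *fragments* are the sets $T_i\setminus\bigcup_{j<i}T_j$, and they partition $N(e)\cap W$. Let $\mathcal F$ be the family of distinct nonempty fragments, and fix one list of defining segments for each. By Lemma 1(a), there are $O(ws^2)$ choices of $T_i$, and then $O(s^3)$ choices of each $T_j\cap T_i$. Hence $|\mathcal F|\le ws^{C_1}$ for an integer constant $C_1$.

*The process.* Set $\theta=1/\lceil s^{1/4}\rceil$. Start with $y_v=1/2$ for $v\in W$ and $\omega_F=1$ for $F\in\mathcal F$. Let $t$ be the current number of fractional coordinates of $y$. Repeat the following step while $t>\max\{1,w/(4s)\}$.

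Choose fractional coordinates $v,v'$ that minimize the weight of the fragments containing exactly one of them. Such a fragment has a defining segment monitored by exactly one of $v,v'$. Give each segment the total weight of the fragments it defines, and apply Lemma 3. This shows that the minimum is at most $(C_2\sqrt s/t)\sum_F\omega_F$, for an integer constant $C_2$.

Add $\Delta/c_v$ to $y_v$ and subtract $\Delta/c_{v'}$ from $y_{v'}$. Here $\Delta$ is one of the two extreme values that keep $y$ in $[0,1]^W$, so $|\Delta|\le1$ and $t$ decreases. Let $\Delta_F\in\{0,\pm\Delta\}$ be the change in $\sum_{u\in F}c_uy_u$. Multiply $\omega_F$ by $1-\theta\Delta_F+\theta^2\Delta_F^2$.

We choose the extreme value that gives the smaller potential
$$\Psi=\sum_vy_v+\sum_{T\in\mathcal T}|T|\Big(\frac65\Big)^{|T|}\prod_{v\in T}\Big(1-\frac{y_v}2\Big)+\frac1{4s^{C_1+1}}\Big(\frac{t+1}{w+1}\Big)^{C_2}\sum_F\omega_F.$$

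*The potential never increases.* Suppose $\Delta$ were drawn from its two values with mean zero. The first term keeps its expectation. The second is concave in $\Delta$, because the two coordinates move in opposite directions. In the third, the expectation of $\sum_F\omega_F$ grows by a factor at most $1+\theta^2C_2\sqrt s/t\le1+C_2/t$. The decrease of $t$ offsets this, since $t^{C_2}(1+C_2/t)\le(t+1)^{C_2}$. So one of the two values does not increase $\Psi$.

By Lemma 1(a), the second term is initially $O(w\sum_{j>s}j^3\,0.9^j)\le w/(4s)$ for $s\ge s_0$. The third is initially at most $w/(4s)$. Thus $\Psi\le w/2+w/(2s)$ throughout.

*Repair.* Each step lowers $t$ by at most two, so at termination $t+1\ge w/(8s)$. The coefficient of $\omega_F$ in $\Psi$ is then at least $s^{-C_3}$ for an integer constant $C_3$.

Let $W_0=\{v:y_v>0\}$. Call $T\in\mathcal T$ *bad* if $|T\cap W_0|<|T|/4$. Its term in $\Psi$ is then at least $|T|$, because $2^{1/4}<6/5$. Call $F\in\mathcal F$ *bad* if $\omega_F\ge s^{C_3+1}$. Its term is then at least $s\ge|F|$.

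Let $W_1$ be the union of $W_0$ and all bad sets. Then
$$|W_1|\le\Psi+t\le w/2+3w/(4s)+1.$$
Obtain $W'$ by deleting one element of $W_1$, if there is one. This gives the size bound.

If a component has a trace in $\mathcal T$, then $|N(e)\cap W'|\ge s/4-1\ge s/8$. Otherwise consider its at most $\beta$ fragments. A bad fragment lies inside $W_1$. For any other fragment, the inequality $\exp(z)\le1+z+z^2$ on $[-1,1]$ gives
$$\exp\Big(-\theta\sum_{v\in F}c_v(y_v-\tfrac12)\Big)\le\omega_F<s^{C_3+1}.$$
Hence $c(F\cap W_1)\ge c(F)/2-O(s^{1/4}\ln s)$. Summing over the fragments, and subtracting one for the deleted element, gives the second alternative.

There are at most $w$ steps. Every $c_vy_v$ remains an integer combination of the numbers $c_u/2$, so all quantities have polynomial bit length. ∎

### Proof of Theorem 1

We may assume $h\ge s_0$, at the cost of a larger constant. Multiply $x$ by $1-1/h$ and round it down to multiples of $2^{-I}$, where $I=\lceil\log_2n\rceil$. This lowers each $\min\{h,\sum_{v\in N(e)}b_vx_v\}$ by at most two.

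Treat each nonempty class $\mathcal V_j=\{v:2^{-j-1}<b_v\le2^{-j}\}$, $j\ge0$, separately. For $i=I,\dots,1$, let $W$ consist of the $v\in\mathcal V_j$ for which $x_v$ is an odd multiple of $2^{-i}$. Apply Lemma 4 with $c_v=2^jb_v$ and $s=2^{i+j+3}h$. Raise $x_v$ by $2^{-i}$ on $W'$, and lower it by $2^{-i}$ on $W\setminus W'$. The final vector is the indicator of a set $S$.

Each stage multiplies $\sum_{v\in\mathcal V_j}x_v$ by at most $1+2/s$. The product of these factors is at most $\exp(1/(4h))\le(1-1/h)^{-1}$. So $|S|$ is at most the original sum $\sum_vx_v$.

Let $z_{e,j}=\sum_{v\in N(e)\cap\mathcal V_j}b_vx_v$. Under the first alternative of Lemma 4, its new value is at least $(s/8)\,2^{-j-1}\,2^{1-i}=h$. Under the second, it falls by at most $2^{1-i-j}Cs^{1/4}\ln s$. In both cases, this last quantity bounds the decrease of $\min\{h,z_{e,j}\}$. Its sum over all $i\ge1$ and $j\ge0$ is $O(h^{1/4}\ln h)$. The theorem follows from $\sum_j\min\{h,z_{e,j}\}\ge\min\{h,\sum_jz_{e,j}\}$. ∎

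### Proof of Theorem 2

Let $E=O_\beta(h^{1/4}\ln h)$ be the error in Theorem 1. By (1),
$$u(\widehat S,e)\le2^{1+\kappa E}\big(2^{-\Lambda_e(x^*)}+2^{-\kappa h}\big).$$
Proposition 1 and the choice of $h$ give
$$U^*\le\max_\rho U(\widehat S,\rho)\le2^{2+\kappa E}\,\Phi\le2^{3+\kappa E}\min_\sigma U(\sigma,\widehat\rho).$$

If $h>2$, then $\Phi<r_A2^{-\kappa(h-1)}$. Also $U^*=r_Aq^\ell\ge r_A2^{-\kappa\ell}$. Since $\kappa\ge2$, it follows that $h\le\ell+E+2$, and hence $h=O_\beta(\ell+2)$. Finally, $2^{3+\kappa E}\le q^{-3-3E}$. ∎

### Proof of Proposition 2

Given a coloring with all sums zero, select the upper and lower copies and the positively colored half of the middle copy. Then $u(S,e)=2^{-d}$ for every $e$.

Conversely, suppose $S\in\mathcal D$ satisfies $u(S,e)\le2^{-d+t}$ for every $e$. Color a point $+1$ exactly when its middle copy is in $S$. The components $e_\emptyset^+$ and $e_P^-$ force $S$ to contain at least $d-t$ upper and $d-t$ lower locations. The budget then gives $\chi(P)\le4t$.

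The components $e_R^\pm$ give $\chi(R)\ge-t$ and $\chi(P\setminus R)\ge-t$. Both sums therefore lie in $[-t,5t]$. Under the second hypothesis, this is impossible for $t=g/5$. So every $S\in\mathcal D$ has a component with $u(S,e)>2^{-d+g/5}$, and the uniform attack proves the bound. ∎

### Lemmas for Theorem 3

Notation in this part is local. Fix an integer $k>8$. Constants $c,C>0$ depend only on $k$. The integer $B$ is a constant chosen in Lemma 6, and $A$ is a sufficiently large even integer. Set
$$K=A^k,\qquad X=4AK,\qquad Y=A^2X,\qquad\mathcal X=\{x\in\mathbb Z:X<|x|\le X+K\}.$$
The *grid* is $\mathcal X\times\{0,\dots,Y-1\}$. It has $2K$ columns.

The first lemma finds, for each column, a frequency that no other column can cancel.

**Lemma 5.** *Let $\delta=2^{-k-4}$, $1/X\le|\eta|\le1/2$ and $x\in\mathcal X$. There is $l\in\{A,\dots,A+k+1\}$ such that*
$$|(l+\eta)x-(l'+\eta)x'|\ge\delta$$
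*for all $(l',x')\in\mathbb Z\times\mathcal X$ with $l'\equiv l\pmod2$ and $(l',x')\ne(l,x)$.*

*Proof.* Take any $l$ in the stated range, so that $1\le l+\eta\le2A$.

If $x$ and $x'$ have the same sign, the difference equals $(l+\eta)(x-x')+(l-l')x'$. Its absolute value is at least $1$ when $l=l'$, and at least $2X-2AK$ otherwise.

If the signs differ, the difference is, up to sign,
$$(l+\eta)(|x|-|x'|)+(l+l'+2\eta)|x'|.$$
Since $l+l'$ is even, its absolute value is at least $X-2AK$ unless $l'=-l$. In that case it equals $(l-\eta)(|x|-|x'|+u(l))$, where $u(l)=2\eta|x|/(l-\eta)$. It therefore suffices to find $l$ such that $u(l)$ is at distance at least $2^{-k-3}/A$ from $\mathbb Z$.

The $j$th forward difference of $u$ at $A$ has absolute value
$$D_j=\frac{2|\eta x|\,j!}{\prod_{i=0}^j(A+i-\eta)}.$$
We have $D_0\ge1/(4A)$ and $D_{j+1}\ge D_j/(2A)$. Moreover, $D_{k+1}=O(1/A)\le1/2$. The first $j$ with $D_j\le1/2$ thus has $D_j\ge1/(4A)$.

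This difference is an integer combination of $u(A),\dots,u(A+j)$ whose coefficients have absolute sum $2^j\le2^{k+1}$. One of these values is therefore at the required distance from $\mathbb Z$. ∎

Write $\mathbf e(t)=\exp(2\pi\mathrm it)$ and $\psi(t)=\max\{0,1-|t|\}$. The Fourier transform $\widehat\psi(\xi)=(\sin\pi\xi/\pi\xi)^2$ is nonnegative, has integral one, and is at most $\min\{1,\xi^{-2}\}$.

For finitely supported $f:\mathcal X\times\mathbb Z\to\mathbb R$ and $a\in\frac12\mathbb Z$, define
$$G_af(\lambda)=\sum_{x,y}\operatorname{sgn}(x)\,f(x,y)\,\psi\Big(\frac{y-a}{Bx}\Big)\,\mathbf e\Big(-\lambda\,\frac{y-a}x\Big).$$
Also define
$$\mathcal B=\{\lambda:(A-1)X\le|\lambda|\le(A+k+3)X\},\qquad Q(f)=\sum_{a\in\frac12\mathbb Z}\int_{\mathcal B}|G_af(\lambda)|^2\,d\lambda,$$
and $\widehat f_x(\eta)=\sum_yf(x,y)\,\mathbf e(-\eta y)$.

**Lemma 6.** *For a sufficiently large constant $B$, every such $f$ satisfies*
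$$cX^2\sum_x\int_{1/X\le|\eta|\le1/2}|\widehat f_x(\eta)|^2\,d\eta\le Q(f)\le CX^2\|f\|_2^2.$$

*Proof.* Poisson summation over $\frac12\mathbb Z$ gives
$$\sum_aG_af(\lambda)\,\mathbf e(-\omega a)=2B\sum_xx\,\widehat f_x(\omega)\sum_{j\in\mathbb Z}\widehat\psi\big(B((\omega+2j)x-\lambda)\big).$$
Write $\omega=\eta+r$, with $|\eta|\le1/2$ and $r\in\{0,1\}$. Put
$$\alpha_x=x\widehat f_x(\eta),\qquad H_x^r(\lambda)=\sum_{l\equiv r\ (\mathrm{mod}\ 2)}\widehat\psi\big(B((l+\eta)x-\lambda)\big).$$
By Parseval's identity,
$$Q(f)=2B^2\int_{-1/2}^{1/2}J(\eta)\,d\eta,\qquad J(\eta)=\sum_{r\in\{0,1\}}\int_{\mathcal B}\Big|\sum_x\alpha_xH_x^r(\lambda)\Big|^2d\lambda.\tag{2}$$

Call the numbers $(l+\eta)x$ *frequencies*. We use three estimates, with constants independent of $B$:

1. $\int_{\mathcal B}H_x^r\le C/B$.
2. For $\lambda\in\mathcal B$, $\sum_xH_x^r(\lambda)\le C$.
3. Frequencies at distance at least $\delta/2$ from $\lambda\in\mathcal B$ contribute at most $C/B^2$ to that sum.

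The first holds because $H_x^r$ has period $2|x|$ and integral $1/B$ over a period.

For the other two, frequencies at distance above $X$ from $\lambda$ contribute $O(K/(BX)^2)$ in total. The remaining ones satisfy $A-3\le|l+\eta|\le A+k+4$, so they involve only $O(1)$ values of $l$. For each such $l$, distinct $x$ give frequencies at least $1$ apart. Summing the bound $\widehat\psi(\xi)\le\min\{1,\xi^{-2}\}$ proves estimates 2 and 3.

Cauchy–Schwarz and estimates 1 and 2 give $J(\eta)\le C\|\alpha\|_2^2/B$. By (2), this proves the upper bound.

Now let $|\eta|\ge1/X$. For each $x$, take $l_x$ from Lemma 5. Let $I_x\subset\mathcal B$ be the interval of length $1/B$ centered at $(l_x+\eta)x$. For $B\ge2/\delta$, intervals whose $l_x$ have equal parity are disjoint.

On $I_x$, the term indexed by $(l_x,x)$ has $\widehat\psi\ge0.4$. Every other frequency of that parity $r$ is at distance at least $\delta/2$. Estimate 3 and Cauchy–Schwarz therefore give, on $I_x$,
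$$\Big|\sum_{x'}\alpha_{x'}H_{x'}^r\Big|^2\ge0.08\,|\alpha_x|^2-\frac C{B^2}\sum_{x'}|\alpha_{x'}|^2H_{x'}^r.$$
Integrate over $I_x$, sum over $x$, and use estimate 1. We obtain $J(\eta)\ge(0.08/B-C/B^3)\|\alpha\|_2^2$. Fixing $B$ large and applying (2) proves the lower bound. ∎

Let $Z=2BX$. A line $y=a+bx$ is *admissible* if $a\in\frac12\mathbb Z\cap[Z,Y-Z]$, $|b|\le B$, and it contains no point of $\mathcal X\times\mathbb Z$. For a coloring $f$ of the grid, let $F(a,b)$ be its sum below this line.

**Lemma 7.** *(a) The coloring $(-1)^x$ sums to zero on the grid and below every admissible line.*

*(b) If a coloring $f$ satisfies $|F(a,b)|\le\sqrt K/A^3$ for all admissible lines, then all but $CK/A$ columns satisfy $|\sum_yf(x,y)|\ge0.4Y$.*

*Proof.* (a) Below an admissible line, columns $x$ and $-x$ together contain
$$\lfloor a+bx\rfloor+\lfloor a-bx\rfloor+2=2a+1$$
points. This number does not depend on $x$, and $\sum_{x=X+1}^{X+K}(-1)^x=0$.

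(b) Extend $f$ by zero, and let $a\in\frac12\mathbb Z\cap[Z,Y-Z]$. The point $(x,y)$ makes $F(a,\cdot)$ jump by $\operatorname{sgn}(x)f(x,y)$ at $b=(y-a)/x$. Hence
$$G_af(\lambda)=\int\psi(b/B)\,\mathbf e(-\lambda b)\,d_bF(a,b).$$
Integration by parts and Plancherel's theorem give
$$\int_{\mathcal B}|G_af|^2\le C(AX)^2\,K/A^6=CX^2K/A^4.\tag{3}$$

*Removing the ends of the columns.* Let $\phi(y)\in[0,1]$ be $(40/Y)$-Lipschitz, equal to one on $[Y/20,19Y/20]$, and zero outside $[Y/40,39Y/40]$. Partition the real line into intervals $I$ of length $Z$, and let $I^*$ be the $Z$-neighborhood of $I$. For $a\in I$, the operator $G_a$ involves only heights in $I^*$.

If $\phi$ vanishes on $I^*$, then $G_a(\phi f)=0$. Otherwise $I\subset[Z,Y-Z]$. Letting $\phi_I$ be a value of $\phi$ on $I$, we then have
$$G_a(\phi f)=\phi_I\,G_af+G_a\big((\phi-\phi_I)f\,\mathbf 1_{I^*}\big).$$
Apply (3) to the first term. For the second, $|\phi-\phi_I|\le C/A^2$ on $I^*$, and the sets $I^*$ have bounded overlap. The upper bound of Lemma 6, applied for each $I$, now yields $Q(\phi f)\le CX^2KY/A^4$. The lower bound of Lemma 6 gives
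$$\sum_x\int_{1/X\le|\eta|\le1/2}\big|\widehat{(\phi f)}_x(\eta)\big|^2d\eta\le CKY/A^4.\tag{4}$$

*Counting color changes.* Let $t$ be an integer with $1\le t\le X/A$. Taking the second difference in $y$ with step $t$ multiplies the squared Fourier transform by $|\mathbf e(\eta t)-1|^4$. This factor is at most $16$, and it is at most $(2\pi/A)^4$ when $|\eta|\le1/X$. By (4), the second difference of $\phi f$ has squared norm at most $CKY/A^4$.

Let $M=\mathbb Z\cap[Y/10,9Y/10]$. For $y\in M$, the cutoff equals one at $y$, $y+t$ and $y+2t$. If $f(x,y)\ne f(x,y+t)$, then
$$|f(x,y)-2f(x,y+t)+f(x,y+2t)|\ge2.$$
So at most $CKY/A^4$ pairs $(x,y)\in\mathcal X\times M$ change color under the shift $t$.

Every shift $t\le Y$ is a sum of at most $A^3$ such short shifts. Hence at most $CKY/A$ pairs with $y,y+t\in M$ change color under it.

Let $n_x^\pm$ count the two colors in $\{x\}\times M$. Summing over $t$ gives $\sum_xn_x^+n_x^-\le CKY^2/A$. Thus all but $CK/A$ columns have $\min\{n_x^+,n_x^-\}<Y/20$. Each such column has at least $0.7Y$ points of one color. ∎

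### Proof of Theorem 3

We reduce from 2-2 Set Splitting, which is NP-complete [16]. The input is a family of four-element sets, and the question is whether some coloring sums to zero on each.

*Points and lines.* Place one point on the vertical line $z_1=0$ for each element. For the $i$th set, place four points on the line $z_1=i$, one for each of its elements. Choose distinct nonnegative integer heights one at a time, avoiding all nonvertical lines through two earlier points. This gives $N$ points in $[0,D]^2$, with $D$ polynomially bounded.

List the vertical lines $z_1=i$ for $i\ge1$, and the line joining each element to each of its occurrences. No listed line is horizontal. Each joining line contains exactly two points, so a zero sum on it forces opposite colors. The input is therefore satisfiable exactly when some coloring sums to zero on every listed line.

*Grids and half-planes.* Take $A$ to be a sufficiently large even constant multiple of $N$. Let $R=10DX$ and $R'=10BDRY$. Replace each point $z$ by a copy of the grid translated by $(Rz_1,R'z_2)$, and let $P$ be the union of the copies. We list three kinds of half-planes.

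1. For each grid, we list a lower horizontal half-plane that contains exactly this grid and all lower ones.
2. For each grid, we list the translated half-planes below its admissible lines. Polynomially many suffice: for each $a$, take one slope from each interval between consecutive breakpoints. By the choice of $R'$, each contains all lower grids and misses all higher ones.
3. For each listed line $z_1=\mu z_2+\nu$ and each integer $\xi\in[-2X,2X]$, we list
$$\{(x,y):x-(\mu R/R')y\le R\nu+\xi+\tfrac12\}.$$

In the third kind, $|\mu|\le D$, so $|\mu RY/R'|\le1/10$. If $z$ is on the listed line, the half-plane contains exactly the columns $x\le\xi$ of its grid. Otherwise $|z_1-\mu z_2-\nu|\ge1/D$. The whole grid of $z$ then lies on one side, and this side does not depend on $\xi$.

*Completeness.* Given a valid coloring $\sigma$ of the $N$ points, color the grid of $z$ by $\sigma(z)(-1)^x$. Sums of the first two kinds, including the sum on $P$, vanish by Lemma 7(a). Sums of the third kind vanish because whole grids sum to zero and $\sigma$ sums to zero on each listed line.

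*Soundness.* Suppose a coloring has absolute sum at most $g=\sqrt K/(2A^3)$ on every listed half-plane. Subtracting sums of the first kind from sums of the second shows that each grid satisfies the hypothesis of Lemma 7(b). Since $N\cdot CK/A<2K$, some column index $x$ is nonexceptional in all grids.

Let $m_z$ be the sum of this column in the grid of $z$, so that $0.4Y\le|m_z|\le Y$. Subtract the sums of the third kind for $\xi=x$ and $\xi=x-1$. On every listed line, this gives
$$\Big|\sum_{z\text{ on the line}}m_z\Big|\le2g<0.2Y.$$
A listed line has two or four points. Unbalanced signs would make this absolute sum at least $3(0.4Y)-Y=0.2Y$. So the signs of the $m_z$ form a valid coloring.

*Size.* We have $|P|=2NKY\le A^{2k+4}$ and $g\ge A^{k/2-4}$. Therefore $g\ge|P|^{1/4-5/(2k+4)}$. Choose $k$ with $5/(2k+4)\le\varepsilon$. For fixed $k$, the reduction takes polynomial time. ∎

### Proof of Theorem 4

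Take the instance constructed for Theorem 3, with $\varepsilon/2$ in place of $\varepsilon$. We may assume $\varepsilon<1/4$. No boundary line contains a point of $P$. Add one line above all points and one below. Perturb all lines slightly, so that they are nonvertical and have distinct slopes.

Let $\mathcal R$ consist of the sets of points above these lines. Each listed half-plane cuts out a member of $\mathcal R$ or its complement. We realize $\Gamma(\mathcal R)$ with unit disks.

Let $\tau>0$ be small, and let a bar denote reflection in the vertical axis. For $z\in P$, place the middle location at $c_z=(\tau^2z_1,\tau^3z_2)$. Place the upper and lower locations at $\overline{c_z}+(0,4)$ and $\overline{c_z}-(0,4)$.

For a line $y=a+bx$ with upper set $R$, define
$$w^\pm=(0,\tau^3a)\pm(-\tau b,\ 1-\tau^2b^2/2).$$
Expanding gives
$$\|w^\pm-c_z\|^2=1\mp2\tau^3(z_2-a-bz_1)+O(\tau^4).$$
Choose $\tau$ small enough, with polynomially many bits. Then the unit disk at $c_z$ contains $w^+$ exactly when $z\in R$, and contains $w^-$ exactly when $z\notin R$.

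Let $e_R^+$ join $w^+$ to $\overline{w^-}+(0,4)$, and let $e_R^-$ join $w^-$ to $\overline{w^+}-(0,4)$. These segments are vertical. They are pairwise disjoint because the slopes are distinct. The point of any segment closest to any location is an endpoint. The monitoring sets are therefore exactly those of $\Gamma(\mathcal R)$.

Here $d=|P|$, and $m$ is polynomial in $d$. By Proposition 2, the two cases of Theorem 3 are separated by a factor of at least $2^{d^{1/4-\varepsilon/2}/5}/m$. For large $d$, this exceeds $\exp(2d^{1/4-\varepsilon})$. ∎

### Proof of Proposition 3

We use the algorithmic rounding form of Spencer's theorem [20, 21, 26]. Given $M\in[-1,1]^{m'\times n}$ and $x\in[0,1]^n$, one can find in randomized polynomial time $\widehat x\in\{0,1\}^n$ with $\|M(\widehat x-x)\|_\infty=O(\sqrt{m'})$.

Apply it to $x^*$, with the rows $\Lambda_e/\kappa$ and one row of ones. Then delete $O(\sqrt m)$ detectors to restore the budget. The resulting set satisfies $\Lambda_e(\widehat S)\ge\Lambda_e(x^*)-O(\kappa\sqrt m)$ for all $e$. Proposition 1 and (1) give the upper bound.

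For systems of $O(N)$ sets on $N$ elements, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt N)$ [10]. Take two disjoint copies of such a system, and add the empty set and the whole ground set. A coloring of discrepancy zero extends by giving the two copies opposite colors. Proposition 2 then yields games with $m=O(N)$ and a gap of $2^{\Omega(\sqrt m)}/m$, which proves the lower bound. ∎
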